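\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\def\pf{\medbreak\noindent{\bf Proof:}\enspace}
\def\qed{\hfill$\Box$\medbreak}
\def\T{{\rm T}}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\K{{\cal K}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Tr}{Tr}

\title{On the failure of sum-and-inverse tests for a common quadratic
Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two real stable matrices with a rank one difference lack a common quadratic
Lyapunov function exactly when a positive combination of one matrix and the
inverse of the other is singular. We show that for general pairs, sums and
inverses do not decide the question even approximately, however often they
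are iterated. There is $\delta>0$ such that for all large $n$ there are
$n\times n$ matrices $A_0,A_1$ for which the pair $A_0\pm\gamma A_1$ has a
common quadratic Lyapunov function only when $|\gamma|<1$, although the whole
convex invertible cone generated by the pair is stable for
$|\gamma|\le n^\delta$. This persists if the tests may also use congruences and
skew-symmetric shifts of block matrices with up to $n^\delta$ block rows,
whereas $n$ block rows always give an exact test. In these examples the rank of
$A_1$ grows with $n$. The proof rests on a tensor norm inequality for
orthogonal matrices that have low rank across every cut of a tree.
\end{abstract}

\bigskip
\noindent{\bf Key words:} quadratic Lyapunov function; convex invertible cone;
cut rank; Carleson embedding.

\bigskip
\noindent{\bf AMS Subject Classification:} 15B48, 15A60, 34D20, 93D30

\pagebreak

\section{Introduction and statement of results}

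This paper concerns the limits of singularity tests for a common quadratic
Lyapunov function (CQLF). All matrices are real, and a matrix is {\it stable}
if its eigenvalues have negative real parts. A CQLF for a pair $(A,B)$ of
$n\times n$ matrices is given by a matrix $P>0$ with
\begin{equation}\label{cqlf}
PA+A^\T P<0,\qquad PB+B^\T P<0 .
\end{equation}

Shorten and Narendra \cite{SN} proved that a stable pair with $A-B$ of rank one
has a CQLF unless $AB$ has a negative eigenvalue, that is, unless
$A+\alpha B^{-1}$ is singular for some $\alpha>0$. Such a matrix is an
obstruction because the inequality $PC+C^\T P<0$ is preserved by positive
combinations and by inversion. For the same reason, a CQLF makes every matrix
stable in the {\it convex invertible cone} generated by $A$ and $B$. This is
the closure of the pair under the two operations, and it was introduced by
Cohen and Lewkowicz \cite{CL1}.

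Much effort has gone into finding converses for other classes of pairs; see the
survey \cite{Sur}. For $2\times2$ matrices it is enough to test the positive
combinations of $A$ with $B$ and with $B^{-1}$ \cite{CL2,SN2}. In general the
convex hull of $A,A^{-1},B,B^{-1}$ is not enough \cite{CL2}. King and Shorten
\cite{KS} treated $3\times 3$ pairs, starting from an exact hierarchy of
singularity conditions for block matrices. Laffey and \v Smigoc \cite{LS}
settled the complex $2\times2$ case by allowing imaginary shifts. Ando \cite{An}
showed that the set of all matrices with a given Lyapunov solution is not
characterized by being a maximal open nonsingular convex invertible cone.

These results leave room for a general theorem of Shorten--Narendra type: a
fixed stock of operations, applied to $A$ and $B$ sufficiently often, might
always reach a singular matrix when the pair is well outside the set of pairs
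with a CQLF. We show that this is false, even for a stock of operations much
larger than sums and inverses.

A {\it block matrix of order $k$} is a $k\times k$ array of $n\times n$ blocks.
For an integer $w\ge1$, let $\K_w(A,B)$ be the smallest set of block matrices of
order at most $w$ that contains $A$ and $B$, contains the inverse of each of its
invertible members, and with any members $C_1,C_2$ contains
\begin{equation}\label{op}
(R_1\otimes I)^\T C_1(R_1\otimes I)+(R_2\otimes I)^\T C_2(R_2\otimes I)
+J\otimes I .
\end{equation}
Here $J$ is any skew-symmetric matrix of size at most $w$, and $R_1,R_2$ are any
matrices of compatible sizes with $R_1^\T R_1+R_2^\T R_2>0$. Thus $\K_1(A,B)$ is
the convex invertible cone. If (\ref{cqlf}) holds, then $I\otimes P$ is a
Lyapunov matrix for every member of $\K_w(A,B)$. So the absence of singular
matrices from $\K_w(A,B)$ is a necessary condition for a CQLF. For stable pairs
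it is also sufficient when $w=n$, as we recall below, and it is sufficient with
$w=1$ when $A-B$ has rank one. Our main result is the following.

\begin{thm}\label{main}
Let $\delta=1/2000$. For every sufficiently large $n$ there are $n\times n$
matrices $A_0,A_1$ such that the pairs
\begin{equation}\label{pair}
A=A_0+\gamma A_1,\qquad B=A_0-\gamma A_1\qquad(\gamma\ge0)
\end{equation}
have the following properties.
\begin{itemize}
\item[(a)] $(A,B)$ has a CQLF if and only if $\gamma<1$.
\item[(b)] If $\gamma\le n^\delta$ and $w\le n^\delta$, then every matrix in
$\K_w(A,B)$ is stable.
\item[(c)] If $\gamma\le n^\delta$, then $\dot x=C(t)x$ with $C(t)\in\{A,B\}$ is
exponentially stable under arbitrary switching.
\end{itemize}
\end{thm}

When $A_1$ has rank one, the threshold in $\gamma$ for a CQLF equals the
threshold for a singular matrix in $\K_1$. Theorem \ref{main} shows that in
general the ratio of these thresholds is unbounded. It also shows that the block
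order needed for an exact test grows like a power of $n$. We have not optimized
$\delta$. The rank of $A_1$ grows with $n$, and we make no claim about
differences of a fixed rank such as two. Part (c) is included to show that
unstable switching does not account for the absence of a CQLF; gaps between
quadratic and switching stability are themselves well known \cite{Sur}.

\medskip
The proof starts from the dual description used by King and Nathanson \cite{KN}.

\begin{prop}\label{dual}{\rm \cite[Proposition 2]{KN}}
A stable pair $(A,B)$ lacks a CQLF precisely when the equation
$AX+XA^\T+BY+YB^\T=0$ has a solution in nonzero positive semidefinite matrices
$X,Y$.
\end{prop}

They proved that for a rank one difference $X$ and $Y$ can be chosen of rank
one, and deduced the Shorten--Narendra theorem from this. For general pairs we
split $X$ and $Y$ into any number of rank one pieces, and ask how large the
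ranks become as the pieces are added up.

A {\it certificate} for $(A,B)$ is a finite rooted binary tree in which each
leaf $i$ carries a matrix $C_i\in\{A,B\}$ and a vector $v_i\in\R^n$, subject to
two conditions: the $v_i$ are not all zero, and
\begin{equation}\label{Qt}
Q_t=\sum_{i\text{ below }t}\left(C_iv_iv_i^\T+v_iv_i^\T C_i^\T\right)
\end{equation}
vanishes when $t$ is the root. Its {\it width} is the largest rank of $Q_t$ over
all nodes $t$. Adding a leaf with $v_i=0$ if necessary, we assume that there are
at least two leaves. Pairing (\ref{Qt}) with $P$ shows that a certificate
excludes a CQLF, and for stable pairs Proposition \ref{dual} gives the converse.
The theorem of \cite{KN} provides a certificate with two leaves, and hence of
width at most two. In contrast we prove the following.

\begin{thm}\label{width}
For every sufficiently large $n$ there are a stable matrix $A_0$, a matrix $A_1$
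and a number $\epsilon>0$ such that:
\begin{itemize}
\item[(a)] the pair (\ref{pair}) has a certificate for $\gamma=1$ and none for
$\gamma<1$;
\item[(b)] if $\gamma\le n^\delta$, then no pair within distance $\epsilon$ of
(\ref{pair}) has a certificate of width at most $4n^\delta$.
\end{itemize}
\end{thm}

We now deduce Theorem \ref{main}. Identify a vector in $\R^k\otimes\R^n$ with an
$n\times k$ matrix $V$. If a block matrix $C$ sends $V$ to $Y$, put
$Q(C,V)=YV^\T+VY^\T$. This matrix has rank at most $2k$, and
$Q(C^{-1},Y)=Q(C,V)$ when $C$ is invertible. If $C$ is the matrix (\ref{op}),
then $J$ cancels and
\[
Q(C,V)=Q(C_1,VR_1^\T)+Q(C_2,VR_2^\T).
\]
If $V\ne0$, then one of the matrices $VR_j^\T$ is nonzero. So if $C\in\K_w$ has
a null vector, unwinding the construction of $C$ gives a certificate of width at
most $2w$.

In the range of Theorem \ref{main}(b), therefore, $\K_w$ has no singular member.
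No member has an eigenvalue $i\omega$ either, since $C+\omega^2C^{-1}$ would
then be singular. All members are stable at $\gamma=0$, where there is a CQLF.
By continuity in $\gamma$, and induction on the number of operations, they stay
stable. This proves (b), and in particular $A$ and $B$ are stable. Part (a)
follows from Theorem \ref{width}(a) and Proposition \ref{dual}, because by
convexity a CQLF for one value of $\gamma$ serves for all smaller values.

For (c), consider the pairs $(A+\eta I,B+\eta I)$ with $0\le\eta\le\epsilon$ and
$\gamma\le n^\delta$. They are stable by the preceding argument. For a member
$C$ of such a pair and $h>0$, the step $x^+=(I+hC)(I-hC)^{-1}x$ satisfies
\[
x^+(x^+)^\T-xx^\T=2h\left(Cvv^\T+vv^\T C^\T\right),\qquad v=(I-hC)^{-1}x .
\]
Suppose a product of such steps has an eigenvalue of modulus one. Follow first
the real part and then the imaginary part of an eigenvector through the product,
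adding these terms one at a time. The sums telescope and give a certificate of
width at most four, which is impossible. By continuity from $\gamma=\eta=0$,
every such product has spectral radius less than one.

Take $\eta=\epsilon$ and refine the steps. Then every product of exponentials of
$A$ and $B$ with total time $t$ has spectral radius at most $e^{-\epsilon t}$.
For a bounded set of matrices, the maximal growth rates of the norms and of the
spectral radii of products coincide \cite{BW}. Applying this to the products of
total time one proves (c).

\medskip
Here is why order $n$ always suffices, a fact which is essentially contained in
\cite{KS}. Given $X,Y$ as in Proposition \ref{dual}, write $X=VDV^\T$ and
$Y=V(I-D)V^\T$, where $V$ has $k\le n$ independent columns and $0\le D\le I$.
The matrix $M=AVD+BV(I-D)$ satisfies $MV^\T+VM^\T=0$. Hence $M=-VJ^\T$ for a
skew-symmetric $J$. So $V$ is a null vector of
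$D\otimes A+(I-D)\otimes B+J\otimes I$, which belongs to $\K_n(A,B)$.

\medskip
It remains to prove Theorem \ref{width}. The difficulty is that neither the size
nor the shape of the tree is restricted. Section 2 converts a certificate into
an orthogonal matrix of low cut rank. Section 3 constructs $A_0$ and $A_1$, and
derives Theorem \ref{width} from a tensor norm inequality. That inequality is
proved in Section 4, with the help of two lemmas whose proofs occupy Appendices
A and B. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator
norm, and $\kappa$ is an absolute constant whose value may change from line to
line.

\section{Reduction to orthogonal matrices}

Fix a rooted binary tree. Let $H$ be the Euclidean space with one coordinate for
each leaf. Let $H_t$ be the subspace belonging to the leaves below the node $t$,
and let $P_t$ be the orthogonal projection onto it. An operator on one factor of
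a tensor product will also denote its extension by the identity.

The {\it cut rank} of an operator $W$ on $H$ is the largest rank of
$(I-P_t)WP_t$ over all nodes $t$. The terminology comes from the rank-width of
graphs \cite{OS}. Diagonal matrices have cut rank zero. Inserting
$I=P_t+(I-P_t)$ between two factors shows that cut rank is subadditive under
products.

\begin{lemma}\label{orth}
Let $C_i,v_i$ be matrices and vectors indexed by the leaves, with
$v=(v_i)\ne0$ in $H\otimes\R^n$. Put $u_i=(I+C_i)v_i$. These data form a
certificate if and only if
\begin{equation}\label{vLu}
v=\tfrac12(I+W)u
\end{equation}
for some orthogonal matrix $W$ on $H$. If the certificate has width at most $r$,
where $r\ge1$, then $W$ can be chosen with cut rank at most $r$.
\end{lemma}

\pf
Put $u'=2v-u$, so that (\ref{vLu}) reads $u'=Wu$. Regard $u$ and $u'$ as linear
maps $\R^n\to H$. Since $u_i'=(I-C_i)v_i$, we have
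\[
u^\T P_tu-(u')^\T P_tu'=2Q_t .
\]
Hence $u'=Wu$ forces $Q_t$ to vanish at the root.

Conversely, take a certificate of width at most $r$. For each node we construct
subspaces $Z_t,Z_t'\subset H_t$ of codimension at most $r$, and an isometry of
$Z_t$ onto $Z_t'$ that extends the isometries of the children. We require that,
for every $\eta\in\R^n$, it sends the projection of $u\eta$ on $Z_t$ to the
projection of $u'\eta$ on $Z_t'$. At a leaf take $Z_t=Z_t'=0$.

At an internal node let $Y$ and $Y'$ be the orthogonal complements in $H_t$ of
the subspaces already matched by the two children. They have the same dimension.
Let $a$ and $a'$ be the maps $u$ and $u'$ followed by the projections on $Y$ and
$Y'$. The matched parts cancel, so $a^\T a-(a')^\T a'=2Q_t$. Writing
${\cal N}=\ker Q_t$, we get
\[
\la a\xi,a\eta\ra=\la a'\xi,a'\eta\ra\qquad(\xi\in{\cal N},\ \eta\in\R^n).
\]
Thus $a\xi\mapsto a'\xi$ is an isometry of $a{\cal N}$ onto $a'{\cal N}$ with
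the required property. Now decompose
\[
Y=a{\cal N}\oplus(\ran a\ominus a{\cal N})\oplus(Y\ominus\ran a),
\]
and decompose $Y'$ in the same way. The second summands have dimension at most
$r$. The maps $u$ and $u'$ project to zero on the third summands, so we may
match the smaller of these isometrically with a subspace of the other. On each
side, the part left unmatched has the dimension of the larger second summand.
This completes the inductive step.

At the root the second summands vanish, so we obtain an orthogonal $W$ with
$Wu=u'$. It maps $Z_t$ into $H_t$ for every $t$, so its cut rank is at most $r$.
\qed

We shall specify $A_0$ and $A_1$ through a transfer function. Let $G(z)$ be a
square matrix polynomial with $G(-1)=0$, and expand it as
\[
G(z)=\sum_{j=1}^{q}G_j\left(\frac{1+z}{2}\right)^j .
\]
On the direct sum of $q$ copies of the space on which $G$ acts, let $S$ send
copy $j$ to copy $j+1$ and annihilate the last copy. Let ${\sf B}$ be the
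inclusion of the first copy, let ${\sf C}=(G_1,\dots,G_q)$, and set
\begin{equation}\label{real}
A_0=-I+S,\qquad A_1={\sf BC}.
\end{equation}
The matrix $A_0$ is stable because $S$ is nilpotent. The dimension may be
increased freely by extending $S,{\sf B},{\sf C}$ by zero.

For the pair (\ref{pair}), record the choices $C_i=A$ and $C_i=B$ as the entries
$+1$ and $-1$ of a diagonal matrix $\Delta$ on $H$. With $L=(I+W)/2$, equation
(\ref{vLu}) becomes ${\cal T}v=0$, where
\begin{gather}
{\cal T}=I-L\otimes S-\gamma L\Delta\otimes{\sf BC}
=(I-L\otimes S)(I-\gamma\,{\cal S}\,{\sf C}),\label{calT}\\
{\cal S}=\sum_{j=1}^qL^j\Delta\otimes S^{j-1}{\sf B}.\nonumber
\end{gather}
Here ${\sf C}\,{\cal S}=G(W)\Delta$, with $G(W)=\sum_jL^j\otimes G_j$. So
${\cal T}$ is invertible if and only if
\begin{equation}\label{loop}
I-\gamma\,G(W)\Delta
\end{equation}
is invertible. In that case
\begin{equation}\label{inv}
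{\cal T}^{-1}=\Big(I+\gamma\,{\cal S}\,(I-\gamma G(W)\Delta)^{-1}{\sf C}\Big)
\sum_{j=0}^{q-1}L^j\otimes S^j .
\end{equation}
Since $\|L\|\le1$, a bound on the inverse of (\ref{loop}) gives a bound on
${\cal T}^{-1}$ that does not depend on the tree. Apart from the information on
cut rank, descriptions of quadratic stability by noncommuting operators, such as
$W$ and $\Delta$ here, are familiar in robust control \cite{BGM}.

\section{Proof of Theorem \ref{width}}

\subsection{Construction of the pair}

Let $b=2^h$ be large, and index the standard basis of $\R^b$ by
$\xi\in{\bf F}_2^h$. The translations $e_\xi\mapsto e_{\xi+\eta}$ form a class
of $b$ symmetric orthogonal matrices. So do the sign changes
$e_\xi\mapsto(-1)^{\xi\cdot\eta}e_\xi$. Put $N=b^{50}$, and let these matrices
act on one factor at a time of $\R^N=(\R^b)^{\otimes50}$. This gives $100$
classes. List their members, with repetitions, as $\sigma_1,\dots,\sigma_m$,
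where $m=100b$. Let ${\cal A}_j$ be the set of indices of class $j$, with $j$
taken modulo $100$.

Let $U$ be a product of one uniformly chosen matrix from each class, the choices
being independent and the classes being taken in any fixed order. Then, for
every $N\times N$ matrix $M$,
\begin{equation}\label{iso}
\avg UMU^\T=\avg U^\T MU=\frac{\Tr M}{N}\,I .
\end{equation}
Indeed, the $N^2$ possible products are the real Pauli matrices up to sign, and
they form a basis of the matrix algebra. Each of them other than the identity is
traceless and anticommutes with exactly half of some class.

Put $p=m+1$, which is odd. Let $G(z)$ be the $m\times m$ array of $N\times N$
blocks given by
\begin{equation}\label{G}
G_{\beta\alpha}(z)=\frac1b\cdot\frac{1+z^p}{2}\;z^{p-\beta+\alpha}\,\sigma_\alpha
\qquad(\alpha\in{\cal A}_j,\ \beta\in{\cal A}_{j+1}),
\end{equation}
all other blocks being zero. Then $G(-1)=0$ and $G$ has degree at most $3p$. So
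(\ref{real}) defines matrices of size $3pmN\le\kappa b^{52}$. Given a large $n$,
take the largest $b$ with $3pmN\le n$, and increase the size to $n$. Then
$n\le\kappa b^{52}$, and so for large $n$
\begin{equation}\label{sizes}
n^\delta\le b^{1/32},\qquad 4n^\delta\le b .
\end{equation}

For any orthogonal $W$ and $\Delta$ on $H$ there is a factorization
$G(W)\Delta={\cal PR}$ through the direct sum of $100$ copies of
$H\otimes\R^N$, namely
\begin{align*}
({\cal R}y)_{j+1}&=b^{-1/2}\sum_{\alpha\in{\cal A}_j}
\left(\tfrac12(I+W^p)W^\alpha\Delta\otimes\sigma_\alpha\right)y_\alpha,\\
({\cal P}x)_\beta&=b^{-1/2}\,W^{p-\beta}x_j\qquad(\beta\in{\cal A}_j).
\end{align*}
Both factors are contractions. So (\ref{loop}) is invertible for $\gamma<1$, and
by Lemma \ref{orth} there is no certificate.

For $\gamma=1$ take $H=\R^p\otimes\R^N$. Let $W$ be the cyclic shift
$e_\alpha\mapsto e_{\alpha-1}$ on the first factor. Let $\Delta$ act on
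$e_\alpha\otimes\R^N$ as $\sigma_\alpha$, with $\sigma_0=I$. The vector
$\omega=\sum_ie_i\otimes e_i$ in $\R^N\otimes\R^N$ is fixed by every
$\sigma_\alpha\otimes\sigma_\alpha$, and $W^p=I$. Hence the vector with
components $y_\alpha=e_\alpha\otimes\omega$ satisfies $G(W)\Delta y=y$. Since
$\Delta$ is a symmetric involution, it is a diagonal matrix of signs in a
suitable orthonormal basis. Attach this basis to the leaves of any binary tree.
Then Lemma \ref{orth} gives a certificate, which proves Theorem \ref{width}(a).

\subsection{A tensor norm inequality}

The certificate just constructed contains a copy of the matrices
$\sigma_\alpha$ inside $W$ and $\Delta$. The next theorem shows that matrices of
low cut rank cannot imitate such a copy, however large $H$ is.

\begin{thm}\label{tensor}
Let $(U_l)$ be a finite family of $N\times N$ orthogonal matrices satisfying
(\ref{iso}). Let $(W_l)$ be orthogonal matrices that have cut rank at most $r$
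with respect to one and the same tree, where $r\ge1$. Then
\begin{equation}\label{tens}
\Big\|\avg_l\,W_l\otimes U_l\Big\|\le\kappa\,r^{3/2}N^{-1/8}.
\end{equation}
\end{thm}

Without the condition on cut rank, the choice $W_l=U_l$ makes the left side
equal to one. The contrast between this choice and coefficients of small
{\it dimension} is a standard tool in operator space theory; see for example
\cite{Pi}. In Theorem \ref{tensor} the dimension is unrestricted, and the low
rank parts of the $W_l$ may lie in unrelated subspaces.

\subsection{Completion of the proof}

Let $W$ be orthogonal with cut rank at most $b$, and let $\Delta$ be a diagonal
matrix of signs. The operator ${\cal RP}$ sends copy $j$ of $H\otimes\R^N$ to
copy $j+1$ by
\[
X_j=\avg_{\alpha\in{\cal A}_j}\ \tfrac12(I+W^p)\,W^\alpha\Delta W^{p-\alpha}
\otimes\sigma_\alpha .
\]
So $({\cal RP})^{100}$ is block diagonal, with blocks $X_{j+99}\cdots X_j$.
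Expand the factors $\frac12(I+W^p)$. Each block becomes a convex combination of
operators $\avg_lW_l\otimes U_l$, where $l$ runs over the choices of one index
from each class. The $U_l$ satisfy (\ref{iso}). Each $W_l$ is a word in $W$ and
$\Delta$ with at most $200p$ letters $W$, so its cut rank is at most
$200pb\le\kappa b^2$. Theorem \ref{tensor} gives
\[
\|(G(W)\Delta)^{101}\|\le\|({\cal RP})^{100}\|
\le\kappa\,b^3\,b^{-50/8}=\kappa\,b^{-13/4}.
\]
Since $101/32<13/4$, for large $b$ we obtain
\[
\|(\gamma G(W)\Delta)^{101}\|\le\tfrac12\qquad(0\le\gamma\le b^{1/32}).
\]
Hence (\ref{loop}) has an inverse of norm at most $2\sum_{j=0}^{100}\gamma^j$.
By (\ref{inv}) there is a number $\mu$, depending only on $b$, such that
$\|{\cal T}^{-1}\|\le\mu$ for all trees and all such $W,\Delta,\gamma$.

Put $\epsilon=1/(2\mu)$. Suppose that $\gamma\le n^\delta$, and that a pair
within distance $\epsilon$ of (\ref{pair}) has a certificate of width at most
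$4n^\delta$. By (\ref{sizes}) and Lemma \ref{orth}, equation (\ref{vLu}) holds
for some $W$ of cut rank at most $b$. It now reads ${\cal T}v=Lf$, where the
perturbation contributes the vector $f$, and $|f|\le\epsilon|v|$. Therefore
$|v|\le\frac12|v|$, contradicting $v\ne0$. This proves Theorem \ref{width}(b).

\section{Proof of Theorem \ref{tensor}}

\subsection{Chains}

Number the internal nodes $1,\dots,T$ so that children precede parents. At
{\it stage} $s$, for $0\le s\le T$, a node is {\it current} if it is maximal
among the leaves and the nodes $1,\dots,s$. The spaces $H_t$ of the current
nodes decompose $H$.

A {\it chain of width $d$} is a sequence of symmetric matrices
\[
I\ge F_0\ge F_1\ge\dots\ge F_T=0,\qquad
F_s=\bigoplus_{t\text{ current at stage }s}F^{(t)},
\]
where each $F^{(t)}$ acts on $H_t$, has rank at most $d$, and does not depend on
$s$. The difference $F_{s-1}-F_s$ has its range in $H_s$. Both $F_{s-1}$ and
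$F_s$ leave $H_s$ invariant and have rank at most $2d$ there.

An orthogonal matrix $W$ of cut rank at most $r$ determines two chains. Put
$Z_t=\{x\in H_t:Wx\in H_t\}$ for internal nodes, and $Z_t=0$ for leaves. Then
$Z_t$ has codimension at most $r$ in $H_t$, and it contains the corresponding
spaces of the children of $t$. So the projections on $H_t\ominus Z_t$ form a
chain $(\Pi_s)$ of width $r$, and the projections on $H_t\ominus WZ_t$ form
another chain $(\Pi_s')$ of width $r$. They satisfy
\begin{equation}\label{inter}
\Pi_0=\Pi_0'=I,\qquad W\Pi_s=\Pi_s'W .
\end{equation}
The differences $D_s=\Pi_{s-1}-\Pi_s$ are mutually orthogonal projections with
sum $I$. The same holds for $D_s'=\Pi'_{s-1}-\Pi'_s$, and $WD_s=D_s'W$.

\subsection{Three lemmas}

The first lemma is a version for chains of the matrix-weighted Carleson
embedding theorem of Culiuc and Treil \cite{CT}. Appendix A proves it by their
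method.

\begin{lemma}\label{carleson}
Let $(F_s)$ be a chain of width $d$. Let $\Lambda_1,\dots,\Lambda_T$ be positive
semidefinite, with $\ran\Lambda_s\subset H_s$ and $\sum_s\Lambda_s\le I$. Then
\[
\sum_sF_s\Lambda_sF_s\le\kappa d^2I,\qquad
\sum_sF_{s-1}\Lambda_sF_{s-1}\le\kappa d^2I .
\]
\end{lemma}

The second lemma, proved in Appendix B, is the key step. It replaces any number
of unrelated chains by a single chain, whose width does not depend on how many
there were.

\begin{lemma}\label{common}
Let $(\Pi_s^l)$ be a finite family, indexed by $l$, of chains of projections of
width $r$, with $\Pi_0^l=I$ and differences $D_s^l$. For every unit vector
$x\in H\otimes\R^N$ and every integer $K\ge1$ there is a chain $(F_s)$ of width
$Kr$ such that
\[
\avg_l\sum_s\big|D_s^l(I-F_{s-1})x\big|^2\le\frac{\kappa r^2}{K}.
\]
\end{lemma}

The third lemma is the only place where (\ref{iso}) is used.

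\begin{lemma}\label{average}
Let $z\in V\otimes\R^N$, where $V\subset H$ has dimension at most $d$. Then for
any operators $Y_l$ on $H$,
\[
\Big|\avg_l\,(Y_l\otimes U_l)z\Big|^2\le\frac dN\,\avg_l|Y_lz|^2 .
\]
The same holds with $U_l^\T$ in place of $U_l$.
\end{lemma}

\pf
Let $e\in\R^N$ be a unit vector and let $g_l\in H$. Regard a unit vector
$\zeta\in H\otimes\R^N$ as a map $\R^N\to H$. By (\ref{iso}),
$\avg_l|\zeta U_le|^2=1/N$. Pairing with $\zeta$ and using Cauchy--Schwarz gives
\[
\Big|\avg_l\,g_l\otimes U_le\Big|^2\le\frac1N\avg_l|g_l|^2 .
\]
Now write $z=\sum_jh_j\otimes e_j$ with at most $d$ terms and orthonormal $e_j$.
Apply this inequality to each term, with $g_l=Y_lh_j$, and use Cauchy--Schwarz
in $j$.
\qed

\subsection{Completion of the proof}

We may assume that $r$ is an integer and that $r^{3/2}N^{-1/8}\le1$, since
otherwise (\ref{tens}) is trivial. Put $K=\lceil N^{1/4}/r\rceil$, so that
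$K\le2N^{1/4}/r$.

Fix unit vectors $x,y\in H\otimes\R^N$. Let $(\Pi_s^l)$ and $({\Pi'}_s^l)$ be
the two chains of $W_l$. Apply Lemma \ref{common} to the first family and $x$,
and to the second family and $y$. This gives chains $(F_s)$ and $(F_s')$ of
width $Kr$, neither of which depends on $l$. Define
\[
x^l=\sum_sD_s^lF_{s-1}x,\qquad y^l=\sum_s{D'}_s^lF'_{s-1}y .
\]
By orthogonality, the averages of $|x-x^l|^2$ and $|y-y^l|^2$ are at most
$\kappa r^2/K$.Hence
\begin{equation}\label{err}
\avg_l\Big|\la(W_l\otimes U_l)x,y\ra-\la(W_l\otimes U_l)x^l,y^l\ra\Big|
\le\kappa\,r^{3/2}N^{-1/8}.
\end{equation}

Put $E_s=F_{s-1}-F_s$ and $E_s'=F'_{s-1}-F'_s$, and let
\[
M_s^l=W_l(I-\Pi_s^l)=(I-{\Pi'}_s^l)W_l=\sum_{j\le s}{D'}_j^lW_lD_j^l .
\]
For $j\le s$, the space $H_j$ is contained in $H_s$ or is orthogonal to it. So
$M_s^l$ commutes with $P_s$. Since $M_0^l=0$ and $F_T=0$, summation by parts
gives
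\begin{align}
\sum_sF'_{s-1}W_lD_s^lF_{s-1}
&=\sum_s\left(F'_{s-1}M_s^lF_{s-1}-F'_sM_s^lF_s\right)\nonumber\\
&=\sum_sE_s'M_s^lF_{s-1}+\sum_sF_s'M_s^lE_s .\label{para}
\end{align}
This is an analogue of the paraproduct decomposition in wavelet analysis
\cite{BCR}. Tensoring the left side with $U_l$ and pairing with $x$ and $y$
produces $\la(W_l\otimes U_l)x^l,y^l\ra$. It remains to bound the averages over
$l$ of the two terms on the right.

Consider the first term. Since $\sum_s|(E_s')^{1/2}y|^2\le1$, the square of its
contribution is at most
\[
\Sigma=\sum_s\Big|\avg_l\big((E_s')^{1/2}M_s^l\otimes U_l\big)
P_sF_{s-1}x\Big|^2 .
\]
The matrix $P_sF_{s-1}$ has rank at most $2Kr$. So Lemma \ref{average} gives
\[
\Sigma\le\frac{2Kr}{N}\,\avg_l\sum_s\la F_{s-1}\Lambda_s^lF_{s-1}x,x\ra,
\qquad \Lambda_s^l=(M_s^l)^\T E_s'M_s^l .
\]
The range of $\Lambda_s^l$ lies in $H_s$. Lemma \ref{carleson}, applied to the
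chain $({\Pi'}_s^l)$ and the matrices $E_s'$, shows that
\[
\sum_s\Lambda_s^l\le
2\,W_l^\T\sum_s\left(E_s'+{\Pi'}_s^lE_s'{\Pi'}_s^l\right)W_l\le\kappa r^2I .
\]
A second application of Lemma \ref{carleson}, now to the chain $(F_s)$, yields
\[
\Sigma\le\kappa\,\frac{Kr}{N}\,(Kr)^2\,r^2\le\kappa\,r^2N^{-1/4}.
\]
So the first term of (\ref{para}) contributes at most $\kappa rN^{-1/8}$.

The second term is bounded in the same way after transposing. The roles of $x$
and $y$ are exchanged, $U_l^\T$ replaces $U_l$, the matrices $\Lambda^l_s$
become $M_s^lE_s(M_s^l)^\T$, and $F_s'$ replaces $F_{s-1}$. Together with
(\ref{err}) this proves (\ref{tens}).
\qed

\appendix

\section{Proof of Lemma \ref{carleson}}

Both appendices use the inequality
\begin{equation}\label{res}
X^{-1}-(X+Y)^{-1}\ge(X+Y)^{-1}Y(X+Y)^{-1}\qquad(X>0,\ Y\ge0).
\end{equation}
After multiplication by $X+Y$ on both sides it becomes $Y+YX^{-1}Y\ge Y$. It
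will give estimates that depend on a parameter $\tau>0$ and degenerate as
$\tau\to0$. Following the idea of \cite{CT}, we recover the value at $\tau=0$
from a bound on the degree in $\tau$.

\begin{lemma}\label{extra}
Let $z$ be a real random variable with density $d/(\pi(1+d^2z^2))$, and put
$\tau=z^2$. If $f(\tau)=\sum_{j=1}^dv_j/(1+a_j\tau)$, with real vectors $v_j$
and $0\le a_j\le1$, then
\[
|f(0)|^2\le\kappa d^2\,\E\big[\tau|f(\tau)|^2\big].
\]
\end{lemma}

\pf
Put $c_j=\sqrt{a_j}$ and $\beta=2d+2\sum_jc_j\le4d$, and let
\[
g(z)=\frac{1-i\beta z}{(1-idz)^2}\prod_{j=1}^d\frac{1+ic_jz}{1-ic_jz}.
\]
Then $g(0)=1$ and $g'(0)=0$. Also $|g|\le\kappa$ on the real line and on the
disc $|z|\le1/(2d)$, where $g$ is analytic. By the Schwarz lemma,
\[
|{\rm Im}\,g(z)|\le|g(z)-1|\le\frac{\kappa d^2z^2}{1+d^2z^2}\qquad(z\in\R).
\]
The function $f(z^2)g(z)$ is analytic in the closed upper half plane and is
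$O(1/|z|)$ at infinity. So the principal value of
$\int_\R f(z^2)g(z)\,dz/z$ equals $\pi if(0)$. Taking imaginary parts gives
\[
|f(0)|\le\frac{\kappa}{\pi}\int_\R|z|\,|f(z^2)|\,\frac{d^2\,dz}{1+d^2z^2}
=\kappa d\;\E\big[\sqrt\tau\,|f(\tau)|\big].
\]
Cauchy--Schwarz finishes the proof.
\qed

We now prove Lemma \ref{carleson}. For $s\ge1$ let $\hat F_s$ denote $F_s$
throughout, or $F_{s-1}$ throughout, and let $\hat F_0=I$. Put
$\Gamma_s=\Lambda_1+\dots+\Lambda_s$, with $\Gamma_0=0$, and
\[
\Phi_s(\tau)=\hat F_s^{1/2}
\big(I+\tau\hat F_s^{1/2}\Gamma_s\hat F_s^{1/2}\big)^{-1}\hat F_s^{1/2}.
\]
If the $\hat F_s$ are invertible, then $\Phi_s=(\hat F_s^{-1}+\tau\Gamma_s)^{-1}$.
Since $\hat F_s$ decreases, (\ref{res}) gives
\[
\Phi_{s-1}-\Phi_s\ge(\hat F_s^{-1}+\tau\Gamma_{s-1})^{-1}-\Phi_s
\ge\tau\,\Phi_s\Lambda_s\Phi_s .
\]
The inequality between the outer terms holds in general, as is seen by replacing
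each $\hat F_s$ with $\hat F_s+\eta I$ and letting $\eta\to0$. Summing over $s$,
for every $x\in H$ and $\tau>0$ we get
\begin{equation}\label{A1}
\sum_s\tau\,\big|\Lambda_s^{1/2}\Phi_s(\tau)x\big|^2\le|x|^2 .
\end{equation}

The matrices $\hat F_s$ and $\Gamma_s$ leave $H_s$ invariant, and $\hat F_s$ has
rank at most $2d$ there. Also
$0\le\hat F_s^{1/2}\Gamma_s\hat F_s^{1/2}\le I$. So
$\Lambda_s^{1/2}\Phi_s(\tau)x$ has the form required in Lemma \ref{extra}, with
$2d$ terms. Its value at $\tau=0$ is $\Lambda_s^{1/2}\hat F_sx$. Taking the
expectation of (\ref{A1}) therefore gives
\[
\sum_s\big|\Lambda_s^{1/2}\hat F_sx\big|^2\le\kappa d^2|x|^2 ,
\]
as claimed.

\section{Proof of Lemma \ref{common}}

We build the chain from a random sample of the given chains. It is compared with
a chain outside the sample by a leave-one-out argument, of the kind familiar from
ridge regression.

Choose indices $l_0,\dots,l_K$ uniformly. Choose $\tau_0,\dots,\tau_K$ with the
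distribution of Lemma \ref{extra} for $d=2r$. All the choices are independent.
Put
\[
R_s=\Big(I+\sum_{j=0}^K\tau_j\Pi_s^{l_j}\Big)^{-1},\qquad
\tilde R_s=\Big(I+\sum_{j=1}^K\tau_j\Pi_s^{l_j}\Big)^{-1}.
\]
By (\ref{res}),
\[
R_s-R_{s-1}\ge\sum_{j=0}^K\tau_j\,R_{s-1}D_s^{l_j}R_{s-1}.
\]
The left sides add up to at most $I$. The $K+1$ pairs $(l_j,\tau_j)$ enter
symmetrically, so
\begin{equation}\label{B1}
\sum_s\E\Big[\tau_0\,\big|D_s^{l_0}R_{s-1}x\big|^2\Big]\le\frac1{K+1}.
\end{equation}

Fix $s$ and all the random variables except $\tau_0$. Restrict the operators to
their invariant subspace $H_s$. There $\Pi=\Pi_{s-1}^{l_0}$ has rank at most
$2r$, and $D_s^{l_0}=D_s^{l_0}\Pi$. Multiplying the resolvent identity
\[
R_{s-1}=\tilde R_{s-1}-\tau_0\tilde R_{s-1}\Pi R_{s-1}
\]
on the left by $\Pi$ and solving for $\Pi R_{s-1}$, we find
\[
D_s^{l_0}R_{s-1}x=D_s^{l_0}
\big(I+\tau_0\,\Pi\tilde R_{s-1}\Pi\big)^{-1}\,\Pi\tilde R_{s-1}P_sx .
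\]
Since $0\le\Pi\tilde R_{s-1}\Pi\le I$, this function of $\tau_0$ has the form
required in Lemma \ref{extra}, with $2r$ terms. Its value at $\tau_0=0$ is
$D_s^{l_0}\tilde R_{s-1}x$. So Lemma \ref{extra} and (\ref{B1}) give
\[
\E\sum_s\big|D_s^{l_0}\tilde R_{s-1}x\big|^2\le\frac{\kappa r^2}{K}.
\]

The matrices $\tilde R_s$ do not depend on $l_0$. We can therefore fix
$(l_j,\tau_j)$ for $1\le j\le K$ so that the same bound holds for the average
over $l_0$ alone. Set $F_s=I-\tilde R_s$. This sequence lies between $0$ and $I$
and decreases to $F_T=0$. Its block at a current node $t$ is determined by the
blocks of the $K$ sampled chains at $t$, and has rank at most $Kr$. Hence
$(F_s)$ is a chain of width $Kr$ with the required property.

\end{document}
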